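# Optimal Integrated Ad Auctions under Arbitrary Interval Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qi, Wang and Yu showed how an e-commerce platform should mix ads with organic items to balance revenue against merchandise volume: with regular priors and one exposure curve, it should sort all items by a revised virtual value. We extend their theorem to pages on which any intervals of slots may carry quotas on the number of ads. Priors are independent and bounded, with finite support or a positive density, and need not be regular.

When click-through rates are separable within the ads and within the organic items, one minimum cut gives the page of an optimal deterministic truthful mechanism. This solves the row and column sparsity problems of Li et al., for which we show that their greedy mechanisms are not optimal. We then let every item have its own non-increasing click curve. If the quotas are upper bounds and the organic items suffice to fill the page, we obtain a $(1-\varepsilon)$-optimal mechanism that is truthful in expectation and runs in time $2^{O(1/\varepsilon)}$ times a polynomial. The order of this exponent is optimal under the randomized Gap-ETH. We also treat revenue maximization under a volume threshold in both models.

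**Keywords:** E-Commerce Platforms · Ad Auctions · Interval Quotas · Truthful Approximation Schemes

## 1 Introduction

A result page of an e-commerce platform earns money in two ways. Sponsored items pay for their clicks, and all items, sponsored or organic, add to the gross merchandise volume (GMV). Both kinds compete for the same slots. Li, Qi, Wang and Yu [18] modeled this as an *integrated ad system* (IAS). Their main theorem states that a convex combination of revenue and GMV is maximized by sorting all items according to a score. They also reduce revenue maximization under a GMV threshold to this case.

Sorting relies on two features of the model. The first is that ads may appear anywhere. Platforms usually restrict them, for instance to at most $c$ in each row or in any $l$ consecutive slots. Greedy mechanisms for these two rules are stated to be optimal in [18, Theorems 4 and 5]. However, they can lose almost a quarter of the optimum on a page of four slots (Appendix A). The reason is that it may pay to put an ad above a better organic item, in order to leave room for another ad below. The direct dynamic program for the second rule remembers the last $l-1$ slots, and can have exponentially many states.

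The second feature is that all items lose clicks at the same rate as they move down the page. Once these rates differ, there is no single score to sort by.

Can an optimal truthful mechanism still be computed under layout rules of this kind? How much of the optimum can be kept when each item has its own click curve? We answer both questions.

### 1.1 Our Contribution

Our benchmark is the best Bayesian incentive compatible and individually rational mechanism, which may be randomized. Priors are independent and bounded, and have finite support or a positive density. There are $K$ slots. Our conventions on running time are given in Section 2.2.

- **Optimality.** We allow any collection of lower and upper quotas on intervals of slots. Ads and organic items may have different exposure curves, and exposure may fall with the number of ads already seen. For every convex combination of revenue and GMV, we give an exactly optimal deterministic truthful mechanism whose page is found by one minimum cut (Theorem 1). This contains Theorems 1 and 3 of [18] and replaces its Theorems 4 and 5.

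- **Extensions.** We then allow an arbitrary non-increasing click curve for each item, assuming upper quotas only and at least $K$ organic items. We obtain a $1-\varepsilon$ fraction of the optimum, truthfully in expectation, in time $2^{O(1/\varepsilon)}\cdot\mathrm{poly}$ (Theorem 3). A deterministic truthful mechanism achieves the same ratio in time $(2K)^{O(1/\varepsilon)}\cdot\mathrm{poly}$ (Theorem 4). No quota is ever violated. The main tool is a rounding rule that nearly preserves both the number of ads and the number of organic items in every prefix of the page (Lemma 7).

- **Tightness.** With item-specific curves and general interval caps, there is no fully polynomial scheme unless NP = RP. Under the randomized Gap-ETH there is no scheme with running time $2^{o(1/\varepsilon)}\cdot\mathrm{poly}$ (Theorem 5).

- **Volume thresholds.** In the first model, a coin toss between two deterministic mechanisms maximizes revenue subject to any attainable threshold on expected GMV. For finite priors, we meet the threshold in polynomial time with an arbitrarily small additive loss in revenue (Theorem 2). In the second model the latter guarantee holds up to a factor $1-\varepsilon$ in both revenue and GMV (Corollary 1).

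### 1.2 Related Work

**Integrating ads and organic items.** The closest work is [18], whose objectives and problems we adopt. Deployed blending systems are described in [5, 27], and Ma et al. [20] learn an approximately truthful integrated auction. Elahi et al. [11] obtain exact truthfulness under richer externalities by learning a bid-independent range of pages. Their guarantee is relative to the best mechanism in the learned class. An et al. [1] let one product appear either as an ad or as an organic item, a feature that our model does not have. Trade-offs between auction objectives are studied in [3, 8].

**Ranking under constraints.** Celis, Straszak and Vishnoi [6] give exact algorithms for ranking with Monge weights and quotas on prefixes. Gorantla, Deshpande and Louis [14] impose group quotas on blocks of consecutive ranks and bound how far items are demoted. Colini-Baldeschi et al. [7] consider $t$ ad types, each with its own discount curve, and minimum gaps between types. They give an exact algorithm with running time $O(tK^{2t+1})$, and prove strong inapproximability when $t$ is unbounded. These papers allow several constrained groups. Our quotas distinguish only ads from organic items, but the intervals are arbitrary, and in Section 4 the number of curves is unbounded.

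**Tools.** Ironing is due to Myerson [24]; see Elkind [12] for finite supports. Writing window constraints as differences of prefix sums is standard [4]. The passage from such constraints to a minimum cut follows Picard [26], Hochbaum and Naor [15], and Möhring et al. [22]. The lattice property behind Lemma 7 is that of $L^\natural$-convex sets [23]. We obtain truthfulness by maximizing over a fixed range [25] and by scaling a fractional optimum exactly, as do Lavi and Swamy [17]. Random cancellation of allocations appears in [2], and for ads in [19].

**Organization.** Section 2 sets up the model. Section 3 gives the exactly optimal mechanisms. Section 4 treats item-specific click curves, and Section 5 lists open problems. The appendix contains the counterexample and two deferred proofs.

## 2 Notations and Preliminaries

### 2.1 Integrated Ad System with Quotas

There is a set $A$ of $n_1$ ads and a set $O$ of $n_2$ organic items. Let $I=A\cup O$. Item $i$ has a public volume $g_i\ge0$ per click. Ad $i$ also has a private value $v_i\in[0,u_i]$ per click. The values are independent, and each has either finite support or a density that is positive on $(0,u_i)$. The type set $T_i$ is the support in the first case and $(0,u_i)$ in the second.

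A *page* fills the slots $1,\dots,K$ with distinct items. Its *profile* is $N=(N_0,\dots,N_K)$, where $N_k$ counts the ads in the first $k$ slots. The platform specifies $m$ *quotas*, each of the form
$$\ell\le N_q-N_p\le c,\qquad 0\le p<q\le K,$$
with integers $0\le\ell\le c$. A quota with $\ell=0$ is a *cap*. A page is *admissible* if it meets all quotas, and we assume that such a page exists. The number budget, row sparsity and column sparsity of [18] are all systems of caps.

Let $\mathcal L$ be the set of real vectors $N$ that satisfy the quotas and
$$N_0=0,\qquad 0\le N_k-N_{k-1}\le1\ \ (1\le k\le K),\qquad K-n_2\le N_K\le n_1 .$$
Its integer points are exactly the profiles of admissible pages. Apart from $N_0=0$, the set $\mathcal L$ is defined by $O(K+m)$ *difference constraints*. These are inequalities $N_q-N_p\le d$ with $d$ an integer and $p,q$ in either order.

We write $x(\pi)\in[0,1]^I$ for the vector of click-through rates (CTRs) on page $\pi$. An item that is not shown has CTR zero. We consider two models.

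**Separable model.** An item $i$ shown below $j$ ads and $t$ organic items has CTR $w_i\beta^A(j,t)$ if it is an ad, and $w_i\beta^O(j,t)$ otherwise. Here $w_i\ge0$, and the functions $\beta^A,\beta^O$ are non-negative and non-increasing in each argument. The quotas are arbitrary.

**Non-separable model.** Item $i$ has CTR $\theta_{ik}$ in slot $k$, where $1\ge\theta_{i1}\ge\dots\ge\theta_{iK}\ge0$. In this model we always assume that all quotas are caps and that $n_2\ge K$.

The CTRs $w_i\beta_k$ of [18] are of both forms.

### 2.2 Mechanism Design

A mechanism takes bids $b_i\in T_i$ and returns an admissible page and prices per click, possibly at random. Let $X_i(b)$ and $P_i(b)$ be the expected CTR and the expected payment of item $i$. Organic items pay nothing. The utility of advertiser $i$ is $v_iX_i(b)-P_i(b)$.

A mechanism is *feasible* if it is Bayesian incentive compatible and interim individually rational. It is *truthful* if, for every $b_{-i}$, bidding $v_i$ maximizes the utility and makes it non-negative. For a randomized mechanism this is truthfulness in expectation over its coins. Every truthful mechanism is feasible.

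Let $\bar\phi_i:T_i\to(-\infty,u_i]$ be the ironed virtual value of ad $i$. It is non-decreasing and has non-negative mean, so $\mathbb E|\bar\phi_i(v_i)|\le2u_i$. For a regular density it equals $v_i-(1-F_i(v_i))/f_i(v_i)$. For organic items put $\bar\phi_i=0$.

**Lemma 1 (Myerson [24]; Elkind [12] for finite supports).**

(a) *Every feasible mechanism has expected revenue at most $\mathbb E\sum_{i\in A}\bar\phi_i(v_i)X_i(v)$.*

(b) *Suppose that, for each ad $i$, $X_i(b)$ is non-decreasing in $b_i$ and depends on $b_i$ only through $\bar\phi_i(b_i)$. Then the payments*
$$P_i(b)=b_iX_i(b)-\int_0^{b_i}X_i(t,b_{-i})\,dt \tag{1}$$
*make the mechanism truthful, and its revenue equals the bound in (a). For finite $T_i$, the point $t$ is rounded down to $T_i$, and the integrand is zero below $\min T_i$.*

We implement (1) by charging $P_i(b)/X_i(b)\in[0,b_i]$ per click when $X_i(b)>0$.

Running times refer to rational inputs with explicitly listed finite priors, and coins may have any rational bias. We write "poly" for a fixed polynomial in the input size. Payment (1) then takes at most $|T_i|$ evaluations of $X_i$. For priors with densities, the same algorithms compute the page once the numbers $\bar\phi_i(b_i)$ are given.

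### 2.3 Core Problems

Let $\mathrm{Revenue}=\mathbb E\sum_{i\in A}P_i(v)$ and $\mathrm{GMV}=\mathbb E\sum_{i\in I}g_iX_i(v)$. We study the two problems of [18], each over all feasible mechanisms.

*Unconstrained problem $UCST(\alpha)$.* Given $\alpha\in[0,1]$, maximize $\alpha\cdot\mathrm{Revenue}+(1-\alpha)\cdot\mathrm{GMV}$.

*Constrained problem $CST(V_0)$.* Maximize Revenue subject to $\mathrm{GMV}\ge V_0$. We assume that some feasible mechanism meets the threshold, and we denote the supremum of the revenue by $\mathrm{OPT}(V_0)$.

The quotas apply in both problems.

## 3 The Optimal Mechanisms for the Separable IAS

### 3.1 The Unconstrained Problem

Define the *score* of item $i$ by
$$s_i=\alpha\bar\phi_i(v_i)+(1-\alpha)g_i .$$
Organic scores are non-negative, while ad scores can be negative. A *range* is a finite non-empty set $Y\subseteq[0,1]^I$ that does not depend on the bids. The following standard observations hold in both CTR models.

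**Lemma 2.**

(a) *A feasible mechanism has objective at most $\mathbb E[s\cdot X(v)]$, with equality under the conditions of Lemma 1(b). In particular, its objective is at most $\mathbb E\max_\pi s\cdot x(\pi)$, where $\pi$ ranges over admissible pages.*

(b) *Let $y(s)$ maximize $s\cdot y$ over a range, with ties resolved as a function of $s\in\mathbb R^I$ alone. Then $y_i(s)$ is non-decreasing in $s_i$.*

*Proof.* Part (a) follows from Lemma 1 by adding the GMV term. For (b), let $s'$ differ from $s$ only in that $s_i'>s_i$. Adding the inequalities $s\cdot y(s)\ge s\cdot y(s')$ and $s'\cdot y(s')\ge s'\cdot y(s)$ gives $(s_i'-s_i)(y_i(s')-y_i(s))\ge0$. ∎

It remains to maximize $s\cdot x(\pi)$. Sort the numbers $w_is_i$ of the ads as $a_1\ge\dots\ge a_{n_1}$, and those of the organic items as $o_1\ge\dots\ge o_{n_2}$. Set $a_j=0$ for $j>n_1$ and $o_j=0$ for $j>n_2$. No admissible profile will use these extra entries. For $0\le j<k\le K$, put
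$$e_k(j,j+1)=a_{j+1}\,\beta^A(j,k-1-j),\qquad e_k(j,j)=o_{k-j}\,\beta^O(j,k-1-j).$$

**Lemma 3.** *For an integer point $N\in\mathcal L$, the largest value of $s\cdot x(\pi)$ over pages with profile $N$ is*
$$W(N)=\sum_{k=1}^Ke_k(N_{k-1},N_k).$$
*It is attained by placing the items of each kind in sorted order. Moreover, $O(K^2)$ operations suffice to compute functions $\Gamma_k:\{0,\dots,k\}\to\mathbb R$ such that $W(N)=\sum_{k=0}^K\Gamma_k(N_k)$ for all such $N$.*

*Proof.* The profile determines the ad slots and their exposures $\gamma_1\ge\dots\ge\gamma_r\ge0$, listed from the top. Put $\gamma_{r+1}=0$. The ads contribute $\sum_j(\gamma_j-\gamma_{j+1})S_j$, where $S_j$ is the sum of $w_is_i$ over the first $j$ ads shown. Sorted order maximizes all the $S_j$ at once. The same holds for organic items, and this gives $W(N)$.

For each $k\ge1$, set $\chi_k(0)=0$. Then define, for $j=0,\dots,k-1$ in turn,
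$$\xi_k(j)=e_k(j,j)-\chi_k(j),\qquad \chi_k(j+1)=e_k(j,j+1)-\xi_k(j).$$
Thus $e_k(j,j')=\xi_k(j)+\chi_k(j')$ whenever $j'\in\{j,j+1\}$. Take $\Gamma_k=\chi_k+\xi_{k+1}$, where $\chi_0=\xi_{K+1}=0$. ∎

The objective is now a sum of functions of single prefix counts, so the closure technique of [15, 22, 26] applies.

**Lemma 4.** *An integer point of $\mathcal L$ that maximizes $W$ can be found by one minimum cut in a network with $O(K^2)$ nodes and $O(K(K+m))$ arcs.*

*Proof.* For $1\le j\le k\le K$, create a node $(k,j)$ that stands for the statement $N_k\ge j$. Identify $(k,j)$ with the source when $j\le0$, and with the sink when $j>k$. Add the following arcs of infinite capacity:

- $(k,j)\to(k,j-1)$, for $1\le j\le k$;
- $(q,j)\to(p,j-d)$, for each difference constraint $N_q-N_p\le d$ and each $0\le j\le q$.

Give node $(k,j)$, for $1\le j\le k$, the weight $\Gamma_k(j)-\Gamma_k(j-1)$. Join the source to each node of positive weight, and join each node of negative weight to the sink. The capacity of such an arc is the absolute value of the weight.

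By the first family of arcs, the source side of a finite cut has the form $\{(k,j):j\le N_k\}$ for integers $0\le N_k\le k$. No arc of the second family leaves this set exactly when all difference constraints hold; for necessity, take $j=N_q$. So finite cuts correspond to integer points of $\mathcal L$.

The capacity of such a cut is the sum of all positive weights minus the weight of its source side. The latter weight telescopes to $W(N)-\sum_k\Gamma_k(0)$. Hence a minimum cut maximizes $W$. ∎

> **Mechanism $\mathcal M_{\rm cut}$.**
> 1. Compute the scores, and sort the ads and the organic items separately by $w_is_i$.
> 2. Find an optimal profile by Lemma 4, with a fixed rule for ties.
> 3. Fill its ad slots and its organic slots in sorted order, and charge (1).

**Theorem 1.** *In the separable model, for any interval quotas and any $\alpha\in[0,1]$, the mechanism $\mathcal M_{\rm cut}$ is deterministic, truthful and optimal for $UCST(\alpha)$ among all feasible mechanisms, including randomized ones. Given the scores, its page is computed in strongly polynomial time.*

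*Proof.* By Lemmas 3 and 4, the page maximizes $s\cdot x(\pi)$ over all admissible pages. It depends on the bids only through $s$. Lemma 2(b) shows that the conditions of Lemma 1(b) hold. The mechanism is therefore truthful and attains the upper bound of Lemma 2(a). Sorting and minimum cut take strongly polynomial time. ∎

With no quotas, regular priors and one exposure curve, maximizing $s\cdot x(\pi)$ amounts to sorting all items by $w_is_i$. This recovers Theorem 1 of [18].

### 3.2 The Constrained Problem

We argue for any range $Y$ that contains the CTR vectors of all admissible pages, because Section 4 uses a larger range. Write
$$\Phi_v(y)=\sum_{i\in A}\bar\phi_i(v_i)y_i,\qquad G(y)=\sum_{i\in I}g_iy_i,\qquad V_{\max}=\max_{y\in Y}G(y).$$
Then $V_0\le V_{\max}$. For $0\le\lambda<\infty$, let $y^\lambda(v)$ maximize $\Phi_v+\lambda G$ over $Y$. Let $y^\infty(v)$ maximize $\Phi_v$ over $\{y\in Y:G(y)=V_{\max}\}$. Ties are resolved as a function of the ironed virtual values. By Lemma 2(b), $y_i^\lambda$ is non-decreasing in $v_i$.

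**Lemma 5.** *For $0\le\lambda<\infty$,*
$$\mathbb E\,\Phi_v(y^\lambda)+\lambda\big(\mathbb E\,G(y^\lambda)-V_0\big)\ge\mathrm{OPT}(V_0). \tag{2}$$
*If $V_0=V_{\max}$, then $\mathbb E\,\Phi_v(y^\infty)\ge\mathrm{OPT}(V_0)$.*

*Proof.* By Lemma 1(a), a feasible mechanism with $\mathrm{GMV}\ge V_0$ has revenue at most $\mathbb E[\Phi_v(X)+\lambda G(X)]-\lambda V_0$. Since $X(v)$ lies in the convex hull of $Y$, we get (2). If $V_0=V_{\max}$, the mechanism almost surely shows a page with $G=V_{\max}$. Its revenue is then at most $\mathbb E\,\Phi_v(y^\infty)$. ∎

The bisection in [18] needs the expectation $\mathbb E\,G(y^\lambda)$, which ranges over all value profiles. The next lemma uses samples instead, and it needs no slack between $V_0$ and $V_{\max}$. It is proved in Appendix B.1.

**Lemma 6.** *Suppose that the priors are finite and that the vectors of $Y$ have polynomial bit length. Let $\eta\in(0,1)$. With a number of steps and exact linear maximizations over $Y$ that is polynomial in the input size and $1/\eta$, one can draw $\lambda\in(0,\infty]$, independently of the bids, such that*
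$$\mathbb E_{\lambda,v}\,G(y^\lambda)\ge V_0,\qquad \mathbb E_{\lambda,v}\,\Phi_v(y^\lambda)\ge\mathrm{OPT}(V_0)-\eta\sum_{i\in A}u_i .$$

**Theorem 2.** *Consider the separable model with any interval quotas.*

(a) *The optimum of $CST(V_0)$ is attained by a bid-independent lottery over at most two deterministic truthful mechanisms. Both are optimal for $UCST(\alpha^*)$, for a common $\alpha^*\in[0,1]$.*

(b) *For finite priors and $\eta\in(0,1)$, there is a truthful mechanism with $\mathrm{GMV}\ge V_0$ and $\mathrm{Revenue}\ge\mathrm{OPT}(V_0)-\eta\sum_iu_i$ that runs in time polynomial in the input size and $1/\eta$. The expectations include all of its coins.*

*Proof.* Let $Y$ be the set of CTR vectors of admissible pages. By Lemma 1(b), each rule $y^\lambda$ with payments (1) is truthful and has revenue $\mathbb E\,\Phi_v(y^\lambda)$. By Lemma 2(a), it is optimal for $UCST(1/(1+\lambda))$.

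(a) Let $y^{\lambda,+}$ and $y^{\lambda,-}$ break ties toward the largest and the smallest $G$, and put $V^\pm(\lambda)=\mathbb E\,G(y^{\lambda,\pm})$. For fixed $v$, the function $\lambda\mapsto\max_Y(\Phi_v+\lambda G)$ is convex and has finitely many linear pieces. Its right and left derivatives are $G(y^{\lambda,+})$ and $G(y^{\lambda,-})$, and its last slope is $V_{\max}$. By bounded convergence, $V^+$ is non-decreasing and right-continuous, has left limits $V^-$, and tends to $V_{\max}$.

If $V^+(0)\ge V_0$, use $y^{0,+}$. If $V_0=V_{\max}$, use $y^\infty$. Otherwise $\lambda^*=\min\{\lambda:V^+(\lambda)\ge V_0\}$ is positive and finite, and
$$V^-(\lambda^*)\le V_0\le V^+(\lambda^*).$$
Mix $y^{\lambda^*,-}$ and $y^{\lambda^*,+}$ so that the GMV equals $V_0$. In each case the threshold is met, and Lemma 5 gives optimality.

(b) Apply Lemma 6. Lemmas 3 and 4 maximize any linear function over $Y$. ∎

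The lottery in (a) is unnecessary when every $\bar\phi_i(v_i)$ is atomless. In that case, for fixed $\lambda^*>0$, all maximizers almost surely give the ads the same CTRs. They then have the same $\Phi_v$, and hence the same $G$. We obtain a deterministic mechanism, as in Theorem 2 of [18].

## 4 Extensions

We now turn to the non-separable model. Recall that all quotas are caps and that $n_2\ge K$. Fix a rational $\varepsilon\in(0,1)$.

### 4.1 The Integrated Ad System with Item-Specific Click Curves

Lemma 3 is no longer available, so we solve a linear relaxation and round it. The difficulty is that rounding the profile up delays organic items, while rounding it down delays ads. Delaying one item by one slot can remove all of its clicks. We resolve this by always favoring the kind of item that is in the minority so far.

Say that a profile $\tau$ *covers* $\nu\in\mathcal L$ if
$$\tau_k\ge(1-\varepsilon)\nu_k\quad\text{and}\quad k-\tau_k\ge(1-\varepsilon)(k-\nu_k)\qquad\text{for all }k .$$

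**Lemma 7 (Minority rounding).** *Let $L_k,U_k$ be integers with $U_k-L_k\le\varepsilon k/2$ for $1\le k\le K$. Suppose that*
$$C=\{N\in\mathcal L: L_k\le N_k\le U_k\text{ for }1\le k\le K\}$$
*is non-empty. Then one can compute in polynomial time an integer point $\tau\in C$ that covers every point of $C$.*

*Proof.* The set $C$ is defined by $N_0=0$ and difference constraints, so it is closed under coordinatewise floor and ceiling. Call an integer prefix $(\tau_0,\dots,\tau_k)$ *extendable* if some point of $C$ begins with it. This is a linear feasibility test. By taking floors, an extendable prefix extends to an integer point of $C$.

Start with $\tau_0=0$. For $k=1,\dots,K$, choose $\tau_k\in\{\tau_{k-1},\tau_{k-1}+1\}$ so that the prefix stays extendable. If both choices are extendable, place an ad in slot $k$ exactly when $\tau_{k-1}<(k-1)/2$.

It suffices to cover integer points $\nu\in C$. For a real point, apply the first inequality to $\lceil\nu\rceil$ and the second to $\lfloor\nu\rfloor$.

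Suppose that $d=\nu_k-\tau_k\ge1$. The difference $\nu_j-\tau_j$ starts at zero and changes by at most one per step. Let $r\le k$ be the first index at which it equals $d$. Then $\tau_r=\tau_{r-1}$. Define
$$\tau'_j=\max\{\tau_j,\ \nu_j-(d-1)\}\qquad(0\le j\le K).$$
Difference constraints are preserved by adding a constant to all coordinates, and by coordinatewise maxima and minima. Also $\tau'_0=0$. Hence $\tau'\in C$.

The profile $\tau'$ agrees with $\tau$ before $r$, and $\tau'_r=\tau_r+1$. So both choices were extendable at slot $r$. The rule chose an organic item, which means that $\tau_{r-1}\ge(r-1)/2$. Therefore
$$\nu_k\ge\nu_r=\tau_{r-1}+d>r/2,\qquad d\le U_r-L_r\le\varepsilon r/2\le\varepsilon\nu_k .$$
This proves the first inequality.

Now suppose that $d=\tau_k-\nu_k\ge1$, and let $r\le k$ be the first index with $\tau_r-\nu_r=d$. Then $\tau_r=\tau_{r-1}+1$. The profile $\tau'_j=\min\{\tau_j,\nu_j+d-1\}$ shows in the same way that both choices were extendable at slot $r$. The rule chose an ad, so $\tau_{r-1}<(r-1)/2$. Hence
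$$k-\nu_k\ge r-\nu_r=(r-1-\tau_{r-1})+d>r/2,$$
and $d\le\varepsilon r/2\le\varepsilon(k-\nu_k)$. This proves the second inequality. ∎

A *fractional page* is a matrix $z\ge0$ with $\sum_kz_{ik}\le1$ for each item and $\sum_iz_{ik}=1$ for each slot, whose profile
$$N_k(z)=\sum_{j\le k}\sum_{i\in A}z_{ij}$$
lies in $\mathcal L$. Its CTR vector is $y_i(z)=\sum_k\theta_{ik}z_{ik}$. A page *fits* an integer profile $\tau\in\mathcal L$ if it has ads only in slots $k$ with $\tau_k>\tau_{k-1}$. Such a page is admissible, because all quotas are caps.

**Lemma 8.** *Let $z$ be a fractional page, and let the integer profile $\tau\in\mathcal L$ cover $N(z)$. In polynomial time one can sample a page that fits $\tau$, such that each ad $i$ has expected CTR exactly $(1-\varepsilon)y_i(z)$, and each organic item $i$ has expected CTR at least $(1-\varepsilon)y_i(z)$.*

*Proof.* Give every ad slot of $\tau$ capacity one. For $k=1,\dots,K$ in turn, move the masses $(1-\varepsilon)z_{ik}$, $i\in A$, to the earliest ad slots with capacity left, splitting them when necessary. After step $k$, the total mass moved is $(1-\varepsilon)N_k(z)\le\tau_k$. It therefore lies in the first $\tau_k$ ad slots, whose indices are at most $k$. So no mass moves down the page.

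Do the same with the organic items and the organic slots of $\tau$, using the second covering inequality. We obtain a fractional matching of items to slots. As the click curves are non-increasing, its CTR vector $y'$ satisfies $y'\ge(1-\varepsilon)y(z)$.

By the Birkhoff–von Neumann decomposition, we can sample a matching with these marginals in polynomial time. Keep each matched ad $i$ with probability $(1-\varepsilon)y_i(z)/y'_i$, and drop it if $y_i'=0$. Leave all remaining items in place, and fill the vacant slots with unused organic items. There are enough of them because $n_2\ge K$. The ads have the stated expected CTRs, and the organic items can only gain. ∎

Let $h=\min\{K,\lceil2/\varepsilon\rceil\}$. For $\sigma\in\{0,1\}^h$, let $Q_\sigma$ be the polytope of fractional pages with $\sum_{i\in A}z_{ik}=\sigma_k$ for all $k\le h$. Let $Y_\varepsilon$ be the set of CTR vectors of the vertices of these polytopes. It is a range. It contains the CTR vector of every admissible page, since such a page is a 0-1 point, and hence a vertex, of some $Q_\sigma$.

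> **Mechanism $\mathcal M_\varepsilon$.**
> 1. Maximize $s\cdot y(z)$ over each non-empty $Q_\sigma$. Keep the best vertex $z$, with a fixed rule for ties.
> 2. Compute $\tau$ by Lemma 7, with $L_k=\lfloor N_k(z)\rfloor$ and $U_k=\lceil N_k(z)\rceil$.
> 3. Sample a page by Lemma 8, and charge (1) with $X_i=(1-\varepsilon)y_i(z)$.

**Theorem 3.** *Suppose that the items have arbitrary non-increasing click curves, all quotas are caps, and $n_2\ge K$. For every $\alpha\in[0,1]$, the mechanism $\mathcal M_\varepsilon$ always shows an admissible page, is truthful in expectation, and obtains at least $1-\varepsilon$ times the optimum of $UCST(\alpha)$. It runs in time $4^{1/\varepsilon}\cdot\mathrm{poly}$.*

*Proof.* For $k\le h$, the number $N_k(z)$ is an integer, so $U_k=L_k$. For $k>h$, we have $U_k-L_k\le1\le\varepsilon k/2$. Thus Lemma 7 applies, and $\tau$ covers $N(z)$.

By Lemma 8, the page is admissible, and ad $i$ has expected CTR exactly $(1-\varepsilon)y_i(z)$. The vector $y(z)$ maximizes $s\cdot y$ over $Y_\varepsilon$. Hence Lemmas 2(b) and 1(b) give truthfulness. Organic scores are non-negative, so the objective is
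$$\mathbb E[s\cdot X]\ \ge\ (1-\varepsilon)\,\mathbb E[s\cdot y(z)]\ \ge\ (1-\varepsilon)\,\mathbb E\max_\pi s\cdot x(\pi).$$
Lemma 2(a) gives the ratio. Each evaluation of the allocation solves $2^h\le2\cdot4^{1/\varepsilon}$ linear programs of polynomial size. ∎

**Corollary 1.** *In the setting of Theorem 3, with finite priors and $\eta\in(0,1)$, there is a mechanism that is truthful in expectation and satisfies*
$$\mathrm{GMV}\ge(1-\varepsilon)V_0,\qquad\mathrm{Revenue}\ge(1-\varepsilon)\Big(\mathrm{OPT}(V_0)-\eta\sum_{i\in A}u_i\Big).$$
*Its running time is $4^{1/\varepsilon}$ times a polynomial in the input size and $1/\eta$.*

*Proof.* Draw $\lambda$ by Lemma 6 with $Y=Y_\varepsilon$. Apply Steps 2 and 3 of $\mathcal M_\varepsilon$ to a vertex with CTR vector $y^\lambda(v)$. By Lemmas 8 and 1(b), the mechanism is truthful, has revenue $(1-\varepsilon)\mathbb E\,\Phi_v(y^\lambda)$, and has GMV at least $(1-\varepsilon)\mathbb E\,G(y^\lambda)$. ∎

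### 4.2 A Deterministic Mechanism

Lemma 7 covers a whole set of profiles by a single one. We can therefore prepare a short list of layouts before seeing any bids, priors or click curves.

**Lemma 9.** *In time $(2K)^{O(1/\varepsilon)}\cdot\mathrm{poly}$ one can list $(2K)^{O(1/\varepsilon)}$ integer points of $\mathcal L$ such that every integer point of $\mathcal L$ is covered by one of them.*

*Proof.* Let $t=\lceil4/\varepsilon\rceil$. Define checkpoints by
$$k_0=0,\qquad\Delta_r=\max\{1,\lfloor k_r/t\rfloor\},\qquad k_{r+1}=k_r+\Delta_r .$$
Let $R$ be the last index with $k_R\le K$. Since $k_1=1$ and $\Delta_r\ge k_r/(2t)$, we have $R=O(t\log(2K))$.

The *signature* of a profile $N$ is the sequence $\sigma_r=\lfloor N_{k_r}/\Delta_r\rfloor$ for $0\le r\le R$. We have $\sigma_0=0$. Given $\sigma_r$, the number $N_{k_{r+1}}$ lies between $\sigma_r\Delta_r$ and $\sigma_r\Delta_r+2\Delta_r-1$. As $\Delta_{r+1}\ge\Delta_r$, at most three values of $\sigma_{r+1}$ are possible. So we can enumerate at most $3^R=(2K)^{O(1/\varepsilon)}$ sequences that include all signatures.

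For each sequence, and for $k_r\le k<k_{r+1}$, put
$$L_k=\sigma_r\Delta_r,\qquad U_k=L_k+2(\Delta_r-1).$$
Every profile with this signature obeys these bounds, and $U_k-L_k\le2k_r/t\le\varepsilon k/2$. Whenever the resulting set $C$ is non-empty, add the profile given by Lemma 7 to the list. ∎

> **Mechanism $\mathcal M^{\rm det}_\varepsilon$.**
> 1. For each listed profile $\tau$, find a page that fits $\tau$ and maximizes $s\cdot x(\pi)$.
> 2. Show the best of these pages, with a fixed rule for ties, and charge (1).

**Theorem 4.** *In the setting of Theorem 3, the mechanism $\mathcal M^{\rm det}_\varepsilon$ is deterministic and truthful, and obtains at least $1-\varepsilon$ times the optimum of $UCST(\alpha)$. It runs in time $(2K)^{O(1/\varepsilon)}\cdot\mathrm{poly}$.*

*Proof.* Each problem in Step 1 asks for a maximum-weight matching that covers all slots, in which ads may use only the ad slots of $\tau$. This takes polynomial time. The list does not depend on the bids, so Lemmas 2(b) and 1(b) give truthfulness.

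Let $\pi^*$ maximize $s\cdot x(\pi)$ over admissible pages. Some listed $\tau$ covers its profile. Lemma 8, applied with $z=\pi^*$, gives a random page that fits $\tau$ and has expected score at least $(1-\varepsilon)\,s\cdot x(\pi^*)$. The page shown scores at least as much. Lemma 2(a) completes the proof. ∎

### 4.3 The Dependence on the Accuracy Is Optimal

Let $\mu$ denote the number of clauses of a 3-CNF formula. The randomized *Exponential Time Hypothesis* (ETH), in its sparse form [16], says that no bounded-error algorithm decides satisfiability in time $2^{o(\mu)}$. The randomized *Gap-ETH* [10, 21] says that, for some constant $\delta>0$, no such algorithm even distinguishes satisfiable formulas from those in which every assignment violates at least $\delta\mu$ clauses.

**Theorem 5.** *Fix a rational $\alpha\in[0,1)$. Suppose that, for every instance of the non-separable model and every $\varepsilon$, an algorithm runs a feasible, possibly randomized, $(1-\varepsilon)$-optimal mechanism for $UCST(\alpha)$ in time $f(1/\varepsilon)\cdot\mathrm{poly}$.*

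(a) *If $f$ is a polynomial, then NP = RP.*

(b) *If $f(t)=2^{O(t^{1-\gamma})}$ for some $\gamma>0$, then the randomized ETH fails.*

(c) *If $f(t)=2^{o(t)}$, then the randomized Gap-ETH fails.*

The proof is in Appendix B.2. It uses advertisers whose values are known, so the obstacle is purely computational. Under the randomized Gap-ETH, the best running time is therefore $2^{\Theta(1/\varepsilon)}\cdot\mathrm{poly}$, with or without truthfulness in expectation.

## 5 Conclusion

With separable click rates, the integrated ad auction remains exactly solvable under every system of interval quotas. With item-specific curves, interval caps and enough organic items, it has a truthful-in-expectation approximation scheme whose exponent has optimal order under the randomized Gap-ETH. Several questions remain.

- Can a deterministic truthful mechanism match the running time of Theorem 3?
- Our lower bound uses caps on intervals of many lengths. What is the complexity of the non-separable model under a single row or column rule?
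- Do Theorems 3 and 4 extend to lower quotas, where an ad cannot always be replaced by an organic item?

## References

1. An, N., Li, W., Qi, Q., Zhang, L.: Merging mechanisms for ads and organic items in e-commerce platforms. AAAI (2025). arXiv:2511.22925
2. Archer, A., Papadimitriou, C., Talwar, K., Tardos, É.: An approximate truthful mechanism for combinatorial auctions with single parameter agents. SODA (2003)
3. Bachrach, Y., Ceppi, S., Kash, I.A., Key, P., Kurokawa, D.: Optimising trade-offs among stakeholders in ad auctions. EC (2014)
4. Brand, S., Narodytska, N., Quimper, C.-G., Stuckey, P., Walsh, T.: Encodings of the Sequence constraint. CP (2007)
5. Carrion, C., et al.: Blending advertising with organic content in e-commerce via virtual bids. AAAI (2023)
6. Celis, L.E., Straszak, D., Vishnoi, N.K.: Ranking with fairness constraints. ICALP (2018). arXiv:1704.06840
7. Colini-Baldeschi, R., Mestre, J., Schrijvers, O., Wilkens, C.A.: The ad types problem. WINE (2020). arXiv:1907.04400
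8. Diakonikolas, I., Papadimitriou, C., Pierrakos, G., Singer, Y.: Efficiency-revenue trade-offs in auctions. ICALP (2012)
9. Dinur, I.: The PCP theorem by gap amplification. J. ACM 54(3) (2007)
10. Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128 (2016)
11. Elahi, A., Soumalias, E., Liang, J.C.N., Yao, D., Curry, M.J.: MIRT: Transformers for truthful generative auctions with whole-feed permutation externalities. arXiv:2610.06559 (2026)
12. Elkind, E.: Designing and learning optimal finite support auctions. SODA (2007)
13. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
14. Gorantla, S., Deshpande, A., Louis, A.: On the problem of underranking in group-fair ranking. ICML (2021). arXiv:2010.06986
15. Hochbaum, D.S., Naor, J.: Simple and fast algorithms for linear and integer programs with two variables per inequality. SIAM J. Comput. 23(6) (1994)
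16. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63(4) (2001)
17. Lavi, R., Swamy, C.: Truthful and near-optimal mechanism design via linear programming. J. ACM 58(6) (2011)
18. Li, W., Qi, Q., Wang, C., Yu, C.: Optimally integrating ad auction into e-commerce platforms. arXiv:2007.09359 (2020). Theorem numbers refer to the arXiv text.
19. Liu, J., Liang, Z., Zhang, Z., He, L., Qian, F.: Truthful by omission: Click thinning for LLM-native advertising. arXiv:2610.30999 (2026)
20. Ma, Y., Li, W., Wang, Y., Guo, Z., Dou, Y., Qi, Q., Yu, C.: On designing the optimal integrated ad auction in e-commerce platforms. AAAI (2025)
21. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. ICALP (2017)
22. Möhring, R.H., Schulz, A.S., Stork, F., Uetz, M.: Solving project scheduling problems by minimum cut computations. Management Science 49(3) (2003)
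23. Murota, K.: Discrete Convex Analysis. SIAM (2003)
24. Myerson, R.B.: Optimal auction design. Math. Oper. Res. 6(1) (1981)
25. Nisan, N., Ronen, A.: Computationally feasible VCG mechanisms. J. Artif. Intell. Res. 29 (2007)
26. Picard, J.-C.: Maximal closure of a graph and applications to combinatorial problems. Management Science 22(11) (1976)
27. Yan, J., Xu, Z., Tiwana, B., Chatterjee, S.: Ads allocation in feed via constrained optimization. KDD (2020)

## Appendix

## A An Example for the Greedy Mechanisms

The mechanisms $\tilde{\mathcal M}(c,l)$ and $\hat{\mathcal M}(c,l)$ of [18] address row and column sparsity, respectively. Both begin by filling the first $l$ slots with the highest-scoring items, using at most $c$ ads.

Take $K=4$, $l=2$, $c=1$, $\alpha=1/2$, all $w_i=1$, and $\beta_k=1-k\eta$, where $0<\eta<1/4$. Four organic items have volumes $2,2,0,0$, and hence scores $1,1,0,0$. Two ads have volume $2-2\eta$ and values uniform on $[0,\eta]$. These priors are regular, and the ad scores lie in $[1-3\eta/2,\,1-\eta/2]$.

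Both greedy mechanisms put the two best organic items in slots 1 and 2. Only one ad may appear in slots 3 and 4, so their objective is at most 3.

The page (organic, ad, organic, ad), with the two best organic items, satisfies both sparsity rules. The mechanism that always shows this page is truthful. By Lemma 2(a), its objective is at least $4(1-4\eta)(1-3\eta/2)$, which tends to 4 as $\eta\to0$. Hence neither greedy mechanism guarantees more than $3/4$ of the optimum. The example does not affect Theorems 1–3 of [18].

## B Missing Proofs

### B.1 Proof of Lemma 6

Distinct values of $G$ on $Y$ differ by at least $2^{-\mathrm{poly}}$. So $y^\infty$ can be computed by maximizing $\Phi_v+\lambda G$ for a large $\lambda$ of polynomial bit length. Put
$$B=V_{\max}-V_0,\qquad D(v)=\sum_{i\in A}|\bar\phi_i(v_i)|,\qquad H=\mathbb E\,D(v)\le2\sum_{i\in A}u_i .$$
Write $\mathrm{OPT}=\mathrm{OPT}(V_0)$. By Lemma 1(a), $\mathrm{OPT}\le H$. Also $\mathbb E\,\Phi_v(y^\lambda)\ge0$ for every $\lambda$. This follows from Chebyshev's association inequality: for fixed $v_{-i}$, both $\bar\phi_i$ and $y_i^\lambda$ are non-decreasing in $v_i$ and have non-negative means.

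If $H=0$ or $B=0$, output $\lambda=\infty$; in the second case Lemma 5 applies. Otherwise let $J=\lceil10/\eta\rceil$. For $j=1,\dots,J$, define
$$\lambda_j=\frac{jH}{JB},\qquad R_j=\mathbb E\,\Phi_v(y^{\lambda_j}),\qquad\Lambda_j=V_{\max}-\mathbb E\,G(y^{\lambda_j}).$$
We call $\Lambda_j\ge0$ the *loss* of $\lambda_j$. Inequality (2) becomes
$$R_j\ge\mathrm{OPT}+\lambda_j(\Lambda_j-B). \tag{3}$$

*Estimating the losses.* Comparing $y^{\lambda_j}$ with $y^\infty$ gives
$$0\le\lambda_j\big(V_{\max}-G(y^{\lambda_j}(v))\big)\le\Phi_v(y^{\lambda_j})-\Phi_v(y^\infty)\le D(v).$$
Draw $v$ from the prior reweighted by $D(v)/H$. To do so, pick $i$ with probability $\mathbb E|\bar\phi_i|/H$, draw $v_i$ from its prior reweighted in proportion to $|\bar\phi_i|$, and draw the other values from their priors. The random variable
$$\frac{H}{D(v)}\big(V_{\max}-G(y^{\lambda_j}(v))\big)$$
has mean $\Lambda_j$, since profiles with $D(v)=0$ contribute no loss. It lies in $[0,H/\lambda_j]=[0,JB/j]$.

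Let $\hat\Lambda_j$ be the average of $O(J^4\log J)$ independent copies. By Hoeffding's inequality and a union bound, with probability at least $1-J^{-2}$ we have $|\hat\Lambda_j-\Lambda_j|\le B/J$ for all $j$. Call this the good event. Whether or not it occurs, $\hat\Lambda_J\le B$ and every $\Lambda_j\le JB$.

*Choosing a mixture.* Let $j$ be the first index with $\hat\Lambda_j\le B$. If $j=1$, choose $\lambda_1$. On the good event its loss is at most $B+B/J$, and (3) gives $R_1\ge\mathrm{OPT}-H/J$.

If $j>1$, choose $\lambda_{j-1}$ with probability $\rho$ and $\lambda_j$ otherwise, where $\rho\hat\Lambda_{j-1}+(1-\rho)\hat\Lambda_j=B$. On the good event, the true loss $\Lambda$ of this mixture satisfies $|\Lambda-B|\le B/J$. By (3),
$$\rho R_{j-1}+(1-\rho)R_j\ \ge\ \mathrm{OPT}+\lambda_{j-1}(\Lambda-B)+(1-\rho)(\lambda_j-\lambda_{j-1})(\Lambda_j-B)\ \ge\ \mathrm{OPT}-\frac{2H}{J}.$$

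*Meeting the threshold.* Averaged over the samples, the loss so far is at most $(1+1/J)B+J^{-2}\cdot JB=(1+2/J)B$. Now replace the choice, with probability $2/J$, by $\lambda=\infty$, whose loss is zero. The expected loss becomes at most $(1-2/J)(1+2/J)B\le B$. Thus $\mathbb E\,G(y^\lambda)\ge V_0$. Finally,
$$\mathbb E\,\Phi_v(y^\lambda)\ \ge\ \Big(1-\frac2J\Big)\Big(1-\frac1{J^2}\Big)\max\Big\{0,\mathrm{OPT}-\frac{2H}J\Big\}\ \ge\ \mathrm{OPT}-\frac{5H}{J}\ \ge\ \mathrm{OPT}-\eta\sum_{i\in A}u_i .$$
∎

### B.2 Proof of Theorem 5

Take a formula with $\mu$ clauses of three literal occurrences each, and with $n\le3\mu$ variables, all of which occur. Let $\kappa$ be the least number of clauses that an assignment violates.

*A weighted graph.* We use a weighted form of the textbook reduction to Vertex Cover [13]. A variable with $d$ occurrences gives two adjacent literal vertices, each of weight $d$. A clause gives a triangle of vertices of weight 1, each joined to the literal vertex that it represents. Write $\omega_u$ for the weight of vertex $u$. For an edge $e$, let $\omega_e$ be the smaller weight of its endpoints. Then
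$$\sum_u\omega_u=\sum_e\omega_e=9\mu .$$

The minimum weight of a vertex cover is $5\mu+\kappa$. Indeed, if a cover contains both literals of a variable, replacing one of them by its clause neighbors does not increase the weight. So we may assume that the literal vertices in the cover form an assignment, and they have total weight $3\mu$. The cheapest completion uses two vertices of each satisfied clause and three of each violated clause.

*Slots and items.* The page consists of a block of two slots for each vertex, followed by a block of four slots for each edge. Hence
$$K=2(2n+3\mu)+4(n+6\mu)\le54\mu .$$
Each block owns as many items as it has slots. Let $M=36\mu$. Within its own block, the CTR of an item is $M$ plus the bonus in the table below. Above its block, its CTR is the same as in the first slot of the block. Below its block, its CTR is zero.

| Block | Item | Bonus in the slots of the block |
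|---|---|---|
| vertex $u$ | one ad | $(0,0)$ |
| vertex $u$ | one organic item | $(\omega_u,0)$ |
| edge $e$ | first ad | $\omega_e\cdot(2,1,1,0)$ |
| edge $e$ | second ad | $\omega_e\cdot(1,1,0,0)$ |
| edge $e$ | two organic items | $(0,0,0,0)$ |

Add $K$ organic items whose CTR is always zero, so that $n_2\ge K$. All curves are non-increasing. Dividing by $42\mu$ turns the CTRs into probabilities, and we omit this common factor.

Every ad has the known value 1 and volume 1. Every organic item has volume $1/(1-\alpha)$. All scores then equal 1. By Lemma 2(a), the objective of a feasible mechanism is at most the expected total CTR of its page, and the optimum equals the largest total CTR of an admissible page.

*Caps.* Group the slots into pairs $\{2p-1,2p\}$, and give each pair the cap 1. Associate the two pairs of an edge block with the two endpoints of that edge, one each. Whenever pair $p$ is the block of vertex $u$ and pair $q>p$ is an edge pair associated with $u$, put the cap $q-p$ on the slots $2p,\dots,2q-1$.

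*The optimal value.* Call a page *tidy* if all its items have positive CTR. The largest bonuses of all items sum to $\sum_u\omega_u+3\sum_e\omega_e=M$. A page that is not tidy therefore has total CTR at most $(K-1)M+M=KM$.

A tidy page shows all $K$ owned items, none below its block. By induction from the top, every item lies in its own block. If the page is admissible, each pair then holds exactly one ad. Let $\zeta_p=1$ if this ad is first in pair $p$, and $\zeta_p=0$ otherwise. The cap that links pairs $p$ and $q$ reads
$$(1-\zeta_p)+(q-p-1)+\zeta_q\le q-p,\qquad\text{that is,}\qquad\zeta_q\le\zeta_p .$$

The block of vertex $u$, at pair $p$, earns the bonus $\omega_u(1-\zeta_p)$. The block of edge $e$, at pairs $q$ and $q+1$, earns $\omega_e(1+\zeta_q)$ or $\omega_e(1+\zeta_{q+1})$, according to the order of its two ads. Let $Z$ be the set of vertices whose blocks begin with an ad. Every set $Z$ can occur, and the best tidy admissible page with a given $Z$ has total CTR
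$$KM+27\mu-\Big(\sum_{u\in Z}\omega_u+\sum_{e\text{ not covered by }Z}\omega_e\Big).$$
Adding the lighter endpoint of an uncovered edge to $Z$ does not increase the bracket. So the minimum of the bracket is the minimum weight of a vertex cover. Since $\kappa\le\mu$, the best tidy page beats all other pages, and the optimum is
$$KM+22\mu-\kappa\ \le\ 2000\mu^2 .$$

*Using the mechanism.* To distinguish $\kappa=0$ from $\kappa\ge\Delta$, run the mechanism with $\varepsilon=\Delta/(4000\mu^2)$. Accept if its page has total CTR greater than $KM+22\mu-\Delta$. If $\kappa\ge\Delta$, we never accept. If $\kappa=0$, the expected shortfall from the optimum is at most $\Delta/2$, so by Markov's inequality we accept with probability at least $1/2$. Repetition reduces the error.

Taking $\Delta=1$ proves (a). Taking $\Delta=\delta\mu$ gives $1/\varepsilon=O(\mu)$, which proves (c).

For (b), we use Dinur's quasi-linear PCP theorem [9]. In polynomial time it maps a formula with $\mu_0$ clauses to a 3-CNF formula with $\mu=\mu_0\,\mathrm{polylog}\,\mu_0$ clauses. The new formula has $\kappa=0$ if the original one is satisfiable, and $\kappa\ge\delta\mu$ otherwise, for an absolute constant $\delta>0$. The test above then decides satisfiability in time $2^{O(\mu^{1-\gamma})}\cdot\mathrm{poly}=2^{o(\mu_0)}$. ∎
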